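# How Long Can Training Data Matter?

Claude

*Autonomous unpublished manuscript*

## A Sharp Forgetting Law for Smooth Convex SGD via Window-level Influence

## Abstract

Window-level attribution shows that the influence of a training point changes over time. It leaves open which changes are possible and whether influence must fade. We study both questions for SGD on $L$-smooth convex losses. Suppose the data are independent and the step sizes are bounded away from $2/L$. We prove that the mean squared effect on the parameters of resampling a point of age $u$, averaged over its position in the run, is $O(V/\log\log u)$, where $V$ is the average variance of the iterates. The bound is dimension-free and needs neither strong convexity nor added noise. This rate is optimal in the worst case, even for i.i.d. data and one fixed loss, where we obtain matching bounds for leave-one-out influence. For independent data, a nonincreasing decay curve $\psi$ can be sustained with bounded variance, up to constants and over arbitrarily long runs, exactly when $\sum_u\psi(u)/(u\log 2u)$ is finite. In particular, a linear model with $O(\log\log N)$ parameters, trained on $N$ removable points interleaved with $O(N)$ designed points, can output the parity of the retained subset. We also prove that $m\ge2$ convex gradient steps of size $1/L$ can transfer a function of one parameter block into a second block if and only if the function is $\cos^m(\pi/2m)$-Lipschitz.

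## 1 Introduction

Trajectory-based attribution measures a training point by removing it while holding the rest of the run fixed (Hara et al., 2019; Wang et al., 2025). Xu et al. (2026) resolve this effect in time with their Window-level Influence Estimator (WIE). They observe that some points fade, some become important late, and most remain stable. An estimator, however, cannot tell us which influence histories are possible.

In this paper, we show that **smooth convex SGD on independent data with bounded iterate variance must forget, but in the worst case only at a doubly logarithmic rate**.

Existing theory covers special cases. Convex steps of stable size never amplify a perturbation, and strongly convex steps shrink it exponentially (Hardt et al., 2016). For quadratic losses with a common Hessian, the model is additive in the data, so squared influence decays at least as fast as the reciprocal of age. One might expect a similar polynomial rate for all smooth convex losses. We show that no such rate holds, and we determine the correct one.

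There are two difficulties. First, influences in a nonlinear run do not add. Every input of a parity function accounts for all of its variance, so bounded variance alone does not limit how many points can matter. Second, a run that forgets slowly must absorb new points without damaging old influence. A convex step cannot restore what earlier steps have lost, and with i.i.d. data it cannot consult the step number.

We address both through window-level influence. Changing an influence vector within a short window necessarily shrinks it. Long-lived influence therefore interacts little with recent data, and widely separated ages use separate parts of the variance. Conversely, a long window can apply any non-expansive map almost without loss. This lets us merge influences in a hierarchy with only $O(\log\log T)$ levels, where $T$ is the length of the run.

Our contributions are the following:

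- We characterize the maps that a window of convex gradient steps can transfer between two parameter blocks (Theorem 1).
- We prove a dimension-free forgetting law for smooth convex SGD on independent data (Theorem 2). Linear models with a designed data order attain every decay curve that it allows, up to constants (Theorem 3).
- For i.i.d. data and iterates bounded by $R$ in root mean square, we show that the worst-case average squared leave-one-out effect on the final model is $\Theta(R^2/\log\log T)$ (Theorem 4).

## 2 Related Work

**Trajectory-based and additive attribution.** SGD-influence, data value embeddings and WIE linearize the counterfactual run (Hara et al., 2019; Wang et al., 2025; Xu et al., 2026). Deng et al. (2026) study the errors of such estimators. We study the exact counterfactual. Datamodels fit additive predictors to retraining on random subsets (Ilyas et al., 2022), and Saunshi et al. (2023) relate their accuracy to Fourier analysis. Gunn (2026) goes beyond additivity by assuming that Taylor coefficients in the data weights decay. Theorem 3 shows that convexity alone does not make retraining close to a low-degree function of the subset.

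**Stability and forgetting.** The closest general result we know is the non-expansion bound of Hardt et al. (2016), which gives no decay. Schliserman and Koren (2026) use single-update deletions to analyze the last iterate under interpolation. With injected noise, the *distribution* of a convex run forgets old data (Feldman et al., 2018). Jagielski et al. (2023) measure forgetting through privacy attacks and point to randomness as a cause. Our bounds concern two runs that share all other data. Our resampling influence is, up to normalization, the squared physical dependence measure of Wu (2005), and the martingale decomposition in Appendix B is standard in that literature.

**Geometry of gradient steps.** Turning a vector by many small projections is classical. It underlies the quantum Zeno effect and appears in Kopecká and Müller (2014) and Evron et al. (2022). The path $(x\cos\alpha,\,G(x)\sin\alpha)$ is the leapfrog motion of Alexander (1985). The convex functions in Appendix A are versions of the function of Fitzpatrick (1988). Azagra et al. (2021) realize a Lipschitz map as part of the gradient of one smooth convex function, which is essentially the case $m=2$ of our construction. Theorem 1 combines these ideas and obtains the exact constant for every $m$. Murari et al. (2025) prove universality of gradient-step networks for scalar Lipschitz functions.

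## 3 Preliminaries and Problem Formulation

### 3.1 Setup

For each data point $z$, the loss $\ell(z;\cdot)$ is convex and $L$-smooth on $\mathbb R^p$. The step sizes are deterministic and satisfy $0\le\eta_tL\le\beta$ for some $0<\beta<2$. Put
$$\kappa:=\max\{1,\ \beta/(2-\beta)\}.$$
A *unit step* is a gradient step of size 1 on a convex 1-smooth loss. The letters $c,C$ denote positive absolute constants.

### 3.2 SGD Training Trajectory

From a fixed $\theta^{[0]}$, SGD computes
$$\theta^{[t+1]}=\theta^{[t]}-\eta_t\nabla\ell(z_t;\theta^{[t]}),\qquad 0\le t<T.$$
The points $z_t$ are independent, and the iterates have finite second moments. A mini-batch may be treated as one point. Two protocols are of particular interest.

- **I.i.d.:** the $z_t$ have a common distribution and the step size is constant. This includes sampling with replacement from a fixed dataset.
- **Random subset:** the order is fixed. Some points are *candidates*, each kept independently with probability $1/2$. The others are always kept. A dropped point has zero loss.

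### 3.3 Leave-One-Out Retraining

The leave-one-out (LOO) run $\theta_{-s}$ skips step $s$. Its deviation is $\mu_{-s}^{[t]}:=\theta_{-s}^{[t]}-\theta^{[t]}$. The resampled run $\tilde\theta_s$ replaces $z_s$ by an independent copy. Define
$$I_s(t):=\tfrac12\,\mathbb E\|\tilde\theta_s^{[t]}-\theta^{[t]}\|^2 .$$
This is the expected variance of $\theta^{[t]}$ given all points except $z_s$. Since $\theta_{-s}$ does not depend on $z_s$,
$$I_s(t)\le\mathbb E\|\mu_{-s}^{[t]}\|^2. \tag{1}$$
For a candidate in the random-subset protocol, $I_s(t)=\frac12\mathbb E\|\mu_{-s}^{[t]}\|^2$.

### 3.4 Problem Formulation

The *forgetting curve* and the average variance of a run are
$$\phi(u):=\frac1T\sum_{s=0}^{T-u}I_s(s+u),\qquad V:=\frac1T\sum_{t=1}^T\mathbb E\|\theta^{[t]}-\mathbb E\theta^{[t]}\|^2,$$
with $\phi(u)=0$ for $u>T$. We ask how slowly $\phi(u)/V$ can decay with the age $u\ge1$. Averaging over $s$ is necessary, because a single point can write to a coordinate that no later step touches.

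## 4 Window-level Analysis

### 4.1 Overview

Consider runs that enter a window with different parameters and see the same data inside it. Step 1 bounds how fast their difference can change. Step 2 shows that, given enough steps and spare parameters, any non-expansive change is possible to any accuracy.

### 4.2 Step 1: The Cost of Changing Influence

**Lemma 1 (Window inequality).** *Let $\mu^{[t]}$ be the difference between two runs that use the same data at steps $t_1,\dots,t_2-1$. Under the assumptions of Section 3.1, $\|\mu^{[t]}\|$ is nonincreasing on $[t_1,t_2]$, and*
$$\|\mu^{[t_2]}-\mu^{[t_1]}\|^2\le\kappa\,(t_2-t_1)\big(\|\mu^{[t_1]}\|^2-\|\mu^{[t_2]}\|^2\big). \tag{2}$$

This is a direct consequence of cocoercivity. For an LOO pair, the left side is the squared norm of the window-level parameter influence of Xu et al. (2026). Thus an influence that survives for $u$ steps is nearly constant on a typical window much shorter than $\sqrt u$.

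### 4.3 Step 2: What a Window Can Compute

Put $\gamma_m:=\cos^m(\pi/2m)\ge1-\pi^2/(8m)$.

**Theorem 1 (Exact power of a window).** *Let $m\ge2$, let $X\subseteq\mathbb R^d$ be nonempty, and let $\Phi:X\to\mathbb R^{d'}$. There are $m$ unit steps on $\mathbb R^{d+d'}$ whose composition sends $(x,0)$ to $(0,\Phi(x))$ for every $x\in X$ if and only if $\Phi$ is $\gamma_m$-Lipschitz.*

The number of steps does not depend on the dimension or on the complexity of $\Phi$. A second window returns the output to the first block, which gives the following converse to non-expansion.

**Corollary 1.** *Let $x_a^{(0)},\dots,x_a^{(K)}\in\mathbb R^d$ be proposed checkpoints for a family of runs indexed by $a$. Suppose that all pairwise distances are nonincreasing from each checkpoint to the next. For every $m\ge2$, there are $K$ windows of $2m$ unit steps on $\mathbb R^{2d}$ such that every run started at $(x_a^{(0)},0)$ is at $(\gamma_m^{2k}x_a^{(k)},0)$ after window $k$.*

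The proofs are in Appendix A.

## 5 Theoretical Guarantees

For a nonnegative sequence $\psi$, define
$$\|\psi\|_*:=\sum_{u\ge1}\frac{\psi(u)}{u\log 2u}.$$

**Theorem 2 (Forgetting law).** *For independent data, convex $L$-smooth losses and $\eta_tL\le\beta<2$, the curve $\phi$ is nonincreasing and*
$$\|\phi\|_*\le7\kappa V.$$
*In particular, $\phi(u)\le7\kappa V/\log\log u$ for every $u\ge3$.*

The converse holds for linear models with the one-sided squared loss
$$\ell((x,y);\theta)=\tfrac12\big(y-\langle x,\theta\rangle\big)_+^2,\qquad\|x\|=1,\quad y\in\mathbb R. \tag{3}$$

**Theorem 3 (Every allowed curve is attained).** *Let $\psi$ be nonnegative and nonincreasing, and let $N\ge4$. There is a random-subset run with loss (3), step size 1, $N$ candidates, $T\le CN$ steps and at most $2+\log_2\log_2N$ parameters that has the following properties.*

*(a) For every subset and every $t$, $\|\theta^{[t]}\|^2\le C\|\psi\|_*$. Moreover, $\phi(u)\ge c\,\psi(u)$ for all $u\le N/4$.*

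*(b) If $\psi$ is the indicator of $[1,N]$, then $\|\theta^{[t]}\|^2\le1+\log_2\log_2N$ always. For the retained set $S$ of candidates, the final model is*
$$\theta^{[T]}=\theta_\circ+(-1)^{|S|}v,$$
*where $\theta_\circ$ and $v$ do not depend on $S$, and $\|v\|\ge1/2$.*

In (b), six parameters and a ball of radius $\sqrt5$ suffice for $N=4^{19}\approx2.7\times10^{11}$.

This construction uses a designed data order. With general convex losses, i.i.d. sampling does not improve the rate.

**Theorem 4 (Sharp LOO rate for i.i.d. data).** *Let $T\ge16$ and $R>0$. Consider i.i.d. runs, under the assumptions of Section 3.1, that satisfy*
$$\mathbb E\|\theta^{[t]}-\theta^{[0]}\|^2\le R^2\quad\text{for all }t\le4T \tag{4}$$
*when continued to step $4T$.*

*(a) Every such run satisfies*
$$\frac1T\sum_{s<T}\mathbb E\|\mu_{-s}^{[T]}\|^2\le\frac{C\kappa R^2}{\log\log T}.$$

*(b) There is such a run in finite dimension, with $\eta=L=1$ and a finitely supported data distribution, for which*
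$$\mathbb E\|\mu_{-s}^{[T]}\|^2\ge\frac{cR^2}{\log\log T}\qquad\text{for every }s<T.$$

Two examples place these results in context. For quadratic losses with a common Hessian, $\theta^{[t]}$ is a sum of independent terms. Then $\sum_u\phi(u)=V$, and hence $\phi(u)\le V/u$. At $\eta L=2$ there need be no forgetting at all. Candidates with loss $\theta^2$, step size 1 and $\theta^{[0]}=1$ give $I_s(t)=V=1$ for all $s<t$.

Appendix B proves Theorems 2 and 4(a). Appendix C proves Theorem 3, and Appendix D proves Theorem 4(b).

## 6 Consequences for Attribution

### 6.1 RQ1: Which Temporal Patterns Can Occur?

Let $Q_0,\dots,Q_K\in[-1,1]$ be arbitrary. Apply Corollary 1 to one run at the origin and another at $(Q_k,\sqrt{1-Q_k^2})$. The influence on the first coordinate after window $k$ is $\gamma_m^{2k}Q_k$, which tends to $Q_k$ as $m$ grows. Convexity therefore excludes no bounded profile over long windows. Any explanation of why a few patterns dominate in practice must use further properties of the data or model.

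### 6.2 RQ2: Can Old Data Be Ignored?

An attribution method can save work by treating old influence as zero. In the class of Theorem 4, doing so for the first half of the run has average squared error $O(\kappa R^2/\log\log T)$, and this cannot be improved. For fixed $\kappa$ and small $\varepsilon$, guaranteeing error $\varepsilon R^2$ requires $T\ge\exp(\exp(c/\varepsilon))$.

### 6.3 RQ3: Is Convex Training Approximately Additive?

In Theorem 3(b), any metric of the final model has the form $A+B(-1)^{|S|}$. Over uniform subsets, it has zero covariance with every fixed polynomial of degree less than $N$ in the inclusion indicators. This includes every additive predictor, however its scores were computed. Yet removing any one retained candidate moves the model by the full diameter of the set of possible outcomes.

## 7 Conclusion

For smooth convex SGD with independent data and stable step sizes, a window-level inequality forces average squared influence to decay as $V/\log\log u$. This rate is sharp, including for i.i.d. data. Guarantees of faster forgetting or of approximate additivity need assumptions beyond convexity, smoothness and bounded variance.

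## Limitations

**Worst-case constructions.** The lower bounds do not predict typical training, and their constants are small. The i.i.d. example has very high dimension and rare large gradients, and its iterates are bounded by $R$ only in mean square. We do not know the sharp rate for linear models with i.i.d. data.

**Notion of influence.** We remove or resample one visit and compare parameters along the same remaining data. We do not bound the effect of removing all visits to a repeated point, or the success of a privacy attack.

**Losses and optimizers.** The results do not cover non-convex losses, momentum or Adam. We report no experiments.

## A Derivation of the Window-Level Results

We use two standard facts.

**(F1) Cocoercivity** (Nesterov, 2004, Theorem 2.1.5). If $f$ is convex and $\beta$-smooth, then
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2/\beta.$$

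**(F2) Proximal maps are unit steps** (Moreau, 1965). Let $g$ be a proper, lower semicontinuous, convex function on a Hilbert space. Then $\ell(\theta):=\min_\xi\{g(\xi)+\frac12\|\xi-\theta\|^2\}$ is convex and 1-smooth. The unique minimizer is $\operatorname{prox}_g(\theta)=\theta-\nabla\ell(\theta)$, and this map is non-expansive. Also, $\xi=\operatorname{prox}_g(\theta)$ if and only if $\theta-\xi\in\partial g(\xi)$.

### A.1 Proof of Lemma 1

Put $\Delta_t:=\mu^{[t]}-\mu^{[t+1]}$. By (F1), $\langle\Delta_t,\mu^{[t]}\rangle\ge\|\Delta_t\|^2/\beta$. Hence
$$\|\mu^{[t]}\|^2-\|\mu^{[t+1]}\|^2\ge(2/\beta-1)\|\Delta_t\|^2\ge\|\Delta_t\|^2/\kappa.$$
Sum over the window and use $\|\sum_t\Delta_t\|^2\le(t_2-t_1)\sum_t\|\Delta_t\|^2$. $\square$

### A.2 Proof of Theorem 1

**Step 1: Necessity.** Take $x,x'$ with $\Phi(x)\ne\Phi(x')$, and let $\mu^{[k]}$ be the difference of their runs. No $\mu^{[k]}$ vanishes. With $\beta=1$, (F1) gives $\langle\mu^{[k-1]},\mu^{[k]}\rangle\ge\|\mu^{[k]}\|^2$. So the angle $\delta_k$ between these two vectors is less than $\pi/2$, and $\|\mu^{[k]}\|\le\|\mu^{[k-1]}\|\cos\delta_k$.

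The first and last differences are orthogonal, so $\sum_k\delta_k\ge\pi/2$. Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$, we get $\prod_k\cos\delta_k\le\gamma_m$.

**Step 2: The path.** Suppose that $G:=\Phi/\gamma_m$ is 1-Lipschitz. Put $\delta=\pi/2m$ and
$$(a_k,b_k):=(\cos\delta)^k\,(\cos k\delta,\ \sin k\delta),\qquad0\le k\le m.$$
This sequence goes from $(1,0)$ to $(0,\gamma_m)$. Each term is orthogonal to its difference from the preceding term, and $a_k$ is nonnegative and nonincreasing. Therefore
$$\sigma_k:=(a_{k-1}-a_k)a_k=(b_k-b_{k-1})b_k\ge0.$$

**Step 3: The losses.** Define the lower semicontinuous convex function
$$g_k(u,v):=\sup_{x\in X}\Big\{(a_{k-1}-a_k)\langle u,x\rangle+(b_{k-1}-b_k)\langle v,Gx\rangle-\frac{\sigma_k}2\big(\|x\|^2-\|Gx\|^2\big)\Big\}. \tag{5}$$
At $(u,v)=(a_kx',b_kGx')$, the expression in braces equals
$$\frac{\sigma_k}2\big(\|x'\|^2-\|Gx'\|^2\big)-\frac{\sigma_k}2\big(\|x-x'\|^2-\|Gx-Gx'\|^2\big).$$
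Because $G$ is 1-Lipschitz, this is maximized at $x=x'$. Thus $g_k$ is finite at this point, and $\big((a_{k-1}-a_k)x',(b_{k-1}-b_k)Gx'\big)$ is a subgradient there. By (F2),
$$\operatorname{prox}_{g_k}(a_{k-1}x',\,b_{k-1}Gx')=(a_kx',\,b_kGx')\qquad\text{for all }x'\in X. \tag{6}$$
These $m$ unit steps have the required composition. $\square$

### A.3 Applying a Map in Place

Steps 2 and 3 are valid in any Hilbert space. Let $G$ be 1-Lipschitz, with domain and range in the same space. Apply (6), and then apply it again with the two blocks exchanged and with the identity in place of $G$. The resulting $2m$ unit steps send
$$(x,0)\longmapsto(\gamma_m^2\,Gx,\ 0). \tag{7}$$
At every intermediate time, each block is a multiple of $x$ or of $Gx$ by a number in $[0,1]$.

For Corollary 1, apply (7) successively to the maps $\gamma_m^{2k}x_a^{(k)}\mapsto\gamma_m^{2k}x_a^{(k+1)}$. They are well defined and 1-Lipschitz by hypothesis. $\square$

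## B Proof of the Forgetting Law

### B.1 Proof of Theorem 2

Lemma 1 shows that $I_s(t)$ is nonincreasing for $t>s$, so $\phi$ is nonincreasing. Also $\phi(1)\le V$, because $I_s(t)$ is at most the variance of $\theta^{[t]}$.

Write $\|Y\|_2^2=\mathbb E\|Y\|^2$. Let $E_r$ be conditional expectation given $z_0,\dots,z_{r-1}$. Let $D_sY$ be $Y$ minus its average over $z_s$. By independence, these operators are commuting orthogonal projections. Moreover, $\|D_sY\|_2^2$ is half the mean squared change in $Y$ when $z_s$ is resampled.

**Step 1: Separate old and recent data.** Fix $s<r\le t$. By orthogonality,
$$I_s(t)=\|E_rD_s\theta^{[t]}\|_2^2+\|(1-E_r)D_s\theta^{[t]}\|_2^2.$$
Since $D_sE_s=0$, the first term is at most $\|(E_r-E_s)\theta^{[t]}\|_2^2$. Since $(1-E_r)D_s\theta^{[r]}=0$, the second is at most $\|D_s(\theta^{[t]}-\theta^{[r]})\|_2^2$. Apply (2) to the original and resampled runs on $[r,t]$. This gives
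$$I_s(t)\le\|(E_r-E_s)\theta^{[t]}\|_2^2+\kappa(t-r)\big(I_s(r)-I_s(t)\big). \tag{8}$$

**Step 2: Average over time.** Define
$$v(k):=\frac1T\sum_{t=k}^T\|(E_{t-k+1}-E_{t-k})\theta^{[t]}\|_2^2 .$$
Martingale increments are orthogonal, so $\sum_{k\ge1}v(k)=V$. For $1\le w<u\le T$, put $s=t-u$ and $r=t-w$ in (8), and sum over $t=u,\dots,T$. We obtain
$$\phi(u)\le\sum_{k=w+1}^uv(k)+\kappa w\big(\phi(u-w)-\phi(u)\big). \tag{9}$$

**Step 3: Solve the recurrence.** Let $w\ge2$ with $w^3\le T$, and put $M_w:=\sum_{w<k\le w^3}v(k)$. For $u=2w,3w,\dots,w^3$, inequality (9) gives
$$\phi(u)-M_w\le\frac{\kappa w}{1+\kappa w}\big(\phi(u-w)-M_w\big).$$
There are $w^2-1$ such steps, and $1+\kappa w\le\kappa(1+w)$. Hence
$$\phi(w^3)\le M_w+e^{-(w-1)/\kappa}\,V.$$
This also holds trivially when $w^3>T$.

**Step 4: Sum over scales.** Take $w_i=2^{3^i}$ for $i\ge0$. The intervals $(w_i,w_i^3]$ are disjoint, and $\sum_{j\ge1}e^{-j/\kappa}\le\kappa$. Therefore
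$$\sum_{i\ge1}\phi(w_i)\le(1+\kappa)V.$$
The weights $1/(u\log2u)$ sum to less than 3 on $[1,8)$, and to less than 2 on each $[w_i,w_{i+1})$ with $i\ge1$. By monotonicity,
$$\|\phi\|_*\le3V+2(1+\kappa)V\le7\kappa V.$$
The weights on $[1,u]$ sum to at least $\log\log u$, which gives the pointwise bound. $\square$

### B.2 Proof of Theorem 4(a)

Continue the i.i.d. run indefinitely and put $J(k,u):=\mathbb E\|\mu_{-k}^{[k+u]}\|^2$. By Lemma 1, $J$ is nonincreasing in $u\ge1$.

Form an auxiliary run of length $4T$ in which each step is skipped independently with probability $1/2$. Its steps are independent, and its average variance is at most $R^2$ by (4). Denote its influences by $I'_s$ and its forgetting curve by $\phi'$. Let $N_s$ count the steps taken before step $s$.

When step $s$ is resampled, exactly one of its two copies is skipped with probability $1/2$. Given the other skips, this is an LOO comparison for visit $N_s$. Its age at time $s+u$ is at most $u$. Hence
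$$I'_s(s+u)\ge\tfrac14\,\mathbb EJ(N_s,u).$$
With probability at least $1/2$ we have $N_{3T}\ge T$, and then $N_0,\dots,N_{3T}$ include every value in $\{0,\dots,T\}$. So for $u\le T$,
$$\phi'(u)\ge\frac1{32T}\sum_{k=0}^TJ(k,u).$$

For $s\le T-u$, we have $\mathbb E\|\mu_{-s}^{[T]}\|^2\le J(s,u)$. For the other $s$, this expectation is at most $4R^2$, because the LOO run is an i.i.d. run of length $T-1$. The average in Theorem 4(a) is therefore at most $32\phi'(u)+4R^2u/T$. Take $u=\lceil\sqrt T\rceil$ and apply Theorem 2. $\square$

## C Proof of the Lower Bound for Linear Models

A unit step on (3) is the projection onto the half-space $\langle x,\theta\rangle\ge y$. We therefore construct a sequence of half-space projections. The parameters are scalar *registers* $r_0,\dots,r_h$ and one auxiliary coordinate $w$, initially zero. Clipping a coordinate to an interval, or setting it to a constant, takes two steps.

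**Step 1: Folding.** Fix a unit vector $\nu$ in the register space, and put $\xi=\langle\nu,\theta\rangle$. In the $(\xi,w)$ plane, project successively onto the half-planes with polar angles
$$[\,k\pi/m,\ k\pi/m+\pi\,],\qquad k=1,\dots,m,$$
where $m\ge3$. Each contains the negative $\xi$-axis. A point on the positive $\xi$-axis turns by $\pi/m$ at each step, and its length is multiplied by $\cos(\pi/m)$.

Starting from $w=0$, this *fold* therefore leaves $\xi\le0$ unchanged and replaces $\xi>0$ by $-\lambda\xi$, where $\lambda=\cos^m(\pi/m)\ge1-5/m$. It ends with $w=0$ and never increases $\|\theta\|$.

**Step 2: Multiplying two signs.** Suppose that $|r_i|=\rho$ is known in advance and that $|r_{i-1}|\ge\rho$. Write $e_i$ for the coordinate vectors. *Gate $i$* does the following:

1. Clip $r_{i-1}$ to $[-\rho,\rho]$.
2. Fold with $\nu=-(e_{i-1}+e_i)/\sqrt2$. This sends $(r_{i-1},r_i)=(-\rho,-\rho)$ to $\lambda(\rho,\rho)$ and fixes the other three possible states.
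3. Fold with $\nu=(e_i-e_{i-1})/\sqrt2$. This sends $(-\rho,\rho)$ to $\lambda(\rho,-\rho)$ and fixes the other three.
4. Clip $r_i$ to $[-\lambda\rho,\lambda\rho]$, and reset $r_{i-1}$ to its initial value.

Afterwards $|r_i|=\lambda\rho$, and its sign is the product of the two input signs. The gate uses $2m+6$ steps.

**Step 3: The schedule.** For $i\ge1$, put
$$n_i=4^{\,2^{i-1}+i-2},\qquad K_i=\frac{n_{i+1}}{n_i}=4^{3-i}n_i,\qquad m_i=2^{10-i}n_i.$$
Let $h\ge1$ be the least integer with $n_{h+1}\ge N$. Then $n_h<N$ and $h\le\log_2\log_2N$. Gate $i$ uses $m=m_i$, with factor $\lambda_i$. Since $\sum_i5K_i/m_i=5/16$,
$$\prod_i\lambda_i^{K_i}\ge\tfrac12. \tag{10}$$

Put $u_i=\lceil n_i/4\rceil$ and $\rho_i=\sqrt{\psi(u_i)}$. Initialize
$$r_0=\rho_1,\qquad r_i=\rho_i\prod_{1\le l<i}\lambda_l^{K_l}.$$
Each candidate is the projection onto $r_0\le-\rho_1$, so keeping it flips $r_0$. After the step reserved for candidate $j<N$, run the gates $i\le h$ with $n_i\mid j$ in increasing order. After the step for candidate $N$, run gates $1,\dots,h$. The steps of the gates are always kept.

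Gate $i$ runs at most $K_i$ times without a reset of $r_i$. So between gates, $|r_i|$ is independent of the subset and is at least $\rho_i\prod_{l\le i}\lambda_l^{K_l}$. This is at least the initial value of $r_{i+1}$, as Step 2 requires. By (10), it is also at least $\rho_i/2$.

Gate $i$ runs at most $2N/n_i$ times in total. Hence
$$T\le N+2N\sum_i(2m_i+6)/n_i\le CN.$$

**Step 4: Size of the iterates.** At all times, $\|\theta\|^2\le\rho_1^2+\sum_{i=1}^h\rho_i^2$. We have $u_1=1$, $u_2=4$ and $u_i\ge u_{i-1}^{3/2}$. So the weights $1/(u\log2u)$ sum to at least a constant on each $(u_{i-1},u_i]$. Monotonicity of $\psi$ now gives $\|\theta\|^2\le C\|\psi\|_*$.

**Step 5: Influence.** Toggling candidate $j$ changes the sign of exactly one register at each later time between gates. Given $u\le N/4$, let $i\ge1$ be the least integer with $u\le n_{i+1}/4$. Then $i\le h$ and $u\ge u_i$.

The interval $[j,j+u-1]$ contains $N$ or a multiple of $n_{i+1}$ for at most $u+uN/n_{i+1}\le N/2$ candidates $j$. For every other $j$, the affected register has index at most $i$ just before candidate $j+u$. The two runs then differ by at least $\rho_i$. At least $u$ steps have passed, so by Lemma 1 they also differ by at least $\rho_i$ at age $u$. Thus
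$$\phi(u)\ge\frac N{2T}\cdot\frac{\rho_i^2}4\ge c\,\psi(u),$$
which proves (a).

In (b), every $\rho_i$ equals 1, so $\|\theta\|^2\le h+1$. At the end, all coordinates other than $r_h$ have their initial values. The sign of $r_h$ is $(-1)^{|S|}$, and its magnitude is a fixed number that is at least $1/2$. $\square$

## D Proof of the Lower Bound for I.I.D. Data

Rare data points will now trigger the gates. A gate can therefore be interrupted, which shrinks the registers that it was using. We replace multiplication of signs by a tensor product in which a shrunken input does not damage the next register. We work in Hilbert space and reduce to finite dimension at the end.

### D.1 Construction

**Parameters and data.** We redefine the parameters of Appendix C. For a large absolute constant $n_1$, put
$$n_{i+1}=n_i^{1.05},\qquad m_i=\lceil n_i^{1/6}\rceil,\qquad K_i=n_i^{1/8},\qquad U_i=\lceil n_i^{1.1}\rceil,\qquad U_0=0.$$
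Let $h\ge1$ be the least integer with $U_h>4T$, so that $h\le C\log\log T$. For $1\le i\le h$, a data point is a *marker of level $i$* with probability $1/n_i$. Otherwise it is blank. A level-1 marker also carries a uniform sign.

**Registers.** Let $\mathcal H=\ell_2$, and fix a unit vector $e\in\mathcal H$. Identify $\mathcal H\otimes(\mathcal H\oplus\mathbb R)$ with $\mathcal H$ by a linear isometry. Put
$$\hat y:=(y,\ \sqrt h\,\|y\|),\qquad\mathcal K:=\{\hat y:\ y\in\mathcal H,\ \|y\|\le1\}.$$
The set $\mathcal K$ is closed under multiplication by numbers in $[0,1]$, and its elements have squared norm at most $2h$. The parameter vector consists of:

- registers $\hat y_0,\dots,\hat y_h\in\mathcal H\oplus\mathbb R$, initially $\hat e$;
- auxiliary blocks $w_1,\dots,w_h\in(\mathcal H\oplus\mathbb R)^2$, initially zero;
- scalar coordinates $q_1,\dots,q_h$ that store counters, initially zero.

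**The merge map.** For $\|b\|\le1$, define the unit vector
$$\Psi(b):=(1+1/h)^{-1/2}\Big(b,\ \sqrt{1+1/h-\|b\|^2}\Big).$$
The function $r\mapsto\sqrt{1+1/h-r^2}$ is $\sqrt h$-Lipschitz on $[0,1]$. Hence
$$(1+1/h)^{-1/2}\|b-b'\|\le\|\Psi(b)-\Psi(b')\|\le\|\hat b-\hat b'\|. \tag{11}$$
Define $G:\mathcal K^2\to\mathcal K^2$ by
$$G(\hat b,\hat y):=\big(\hat e,\ \widehat{y\otimes\Psi(b)}\big).$$
Tensoring with $\Psi(b)$ preserves $\|y\|$, and
$$\|y\otimes\Psi(b)-y'\otimes\Psi(b')\|^2=\|y-y'\|^2+\langle y,y'\rangle\,\|\Psi(b)-\Psi(b')\|^2. \tag{12}$$
By (11) and (12), $G$ is 1-Lipschitz.

*Gate $i$* is the sequence (7) with $m=m_i$, using $X=\mathcal K^2$ in both halves. It acts on the pair $(\hat y_{i-1},\hat y_i)$ with auxiliary block $w_i$. When complete, it has applied $\lambda_iG$, where $\lambda_i:=\gamma_{m_i}^2\ge1-3/m_i$.

For $1\le k\le2m_i$, let $g_{i,k}$ be the function (5) for step $2m_i+1-k$ of this gate. Put $g_{i,0}=g_{i,2m_i+1}=0$. All scalar coefficients in (5) have magnitude at most 1, and elements of $\mathcal K^2$ have squared norm at most $4h$. Hence
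$$|g_{i,k}|\le10h\quad\text{whenever both blocks lie in }\mathcal K^2. \tag{13}$$

**Intended dynamics.** Each step does the following:

1. A level-$l$ marker sets counter $l$ to $2m_l+1$ and counters $l\pm1$ to zero. Every counter not set in this way decreases by one, stopping at zero.
2. A level-$l$ marker sets $w_{l-1},w_l,w_{l+1}$ to zero. A level-1 marker also sets $\hat y_0=\widehat{\pm e}$, according to its sign.
3. For each $i$ whose new counter is $k\in[1,2m_i]$, the step applies $\operatorname{prox}_{g_{i,k}}$.

Indices outside $1,\dots,h$ for counters and auxiliary blocks are ignored. Adjacent counters are never both nonzero, so running gates act on disjoint blocks. Each gate starts with a zero auxiliary block and follows (7) until it ends or is interrupted. By Appendix A.3, the registers always lie in $\mathcal K$ and the auxiliary blocks in $\mathcal K^2$.

### D.2 Realization by One Convex Loss

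Put $B=\sqrt{40h}$, and store counter value $k$ as $q_i=\pi_k:=Bk(k+1)/2$. Define affine functions by
$$\Lambda_0(q)=Bq,\qquad\Lambda_{k+1}(q)=\Lambda_k(q)+B\Big(q-\frac{\pi_k+\pi_{k+1}}2\Big).$$
The slope of $\Lambda_k$ is $\pi_{k+1}-\pi_k$, and
$$\Lambda_j(\pi_k)\le\Lambda_k(\pi_k)-20h\qquad(j\ne k). \tag{14}$$

For a data point $z$, let $C_z$ be the closed convex set on which every $q_i\ge0$ and, if $z$ is a marker, its assignments in rules 1 and 2 hold. Define
$$F_z:=\sum_{i=1}^h\ \max_{0\le k\le2m_i+1}\{\Lambda_k(q_i)+g_{i,k}\}\quad\text{on }C_z,$$
and $F_z:=+\infty$ elsewhere. This function is proper, lower semicontinuous and convex.

Let $\theta$ be a state of the intended dynamics, and let $\theta^+$ be its successor on $z$, with counters $k_i$. Replace the $i$-th maximum by its $k_i$-th term, for each $i$. This gives a function $\tilde F\le F_z$. By (13) and (14), the two functions agree at $\theta^+$.

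The proximal problem for $\tilde F$ at $\theta$ separates into blocks. A counter that is not assigned moves from $\pi_k$ to $\pi_{k-1}$, or stays at zero because of the constraint $q_i\ge0$. The other blocks follow rules 1–3. So the solution is $\theta^+$. Since $\tilde F\le F_z$ with equality there, we also have $\operatorname{prox}_{F_z}(\theta)=\theta^+$.

By (F2), the intended dynamics is therefore SGD with step size 1 on a convex 1-smooth loss $\ell(z;\theta)$ that does not depend on time.

### D.3 Proof of Theorem 4(b)

**Step 1: Typical marker sequences.** Continue the data sequence indefinitely. Call a level-$i$ marker *good* if the next $2m_i$ steps contain no marker of level $i-1$, $i$ or $i+1$. The gate started by a good marker runs to completion.

For a time $s$, put $W_i=[s-U_i,s+U_i]$. Let $\mathcal E_{i,s}$ be the event that all of the following hold:

- Every marker of level $i$ or $i+1$ in $W_i$ is good.
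- There are at most $K_i$ level-$i$ markers in $W_i$.
- If $i<h$, there is a level-$(i+1)$ marker in $(s+U_{i-1},s+U_i]$. If also $s\ge U_i$, there is one in $[s-U_i,s)$.

The expected number of markers of level $i$ or $i+1$ in $W_i$ is $O(n_i^{0.1})$. Each fails to be good with probability $O(m_{i+1}/n_i^{1/1.05})=O(n_i^{-0.7})$. So the first condition fails with probability $O(n_i^{-0.6})$. The second fails with probability $O(n_i^{-1/40})$ by Markov's inequality. The third fails with probability at most $2\exp(-n_i^{0.05}/2)$ when $n_1$ is large. Thus
$$\Pr(\mathcal E_{i,s}^{\,c})=O(n_i^{-1/40}). \tag{15}$$

The same bound holds conditionally on $z_s$ being a level-1 marker. This adds one marker to $W_1$. It can spoil another marker only if one of level 1 or 2 occurred in the preceding $2m_2$ steps, which has probability $O(m_2/n_1)$ and concerns only $i\le2$.

Put $\epsilon_i:=3(K_i+1)/m_i=O(n_i^{-1/24})$. Any product of at most $K_i+1$ factors from $\{\lambda_i,\lambda_{i+1}\}$ is at least $1-\epsilon_i$. Choose $n_1$ so large that $\sum_i\epsilon_i\le1/10$ and the bounds (15) sum to at most $1/2$.

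**Step 2: Size of the iterates.** Only gates $i$ and $i+1$ change $y_i$, for $i\ge1$. A completed gate $i+1$ sets $\|y_i\|=\lambda_{i+1}$. A completed gate $i$ multiplies $\|y_i\|$ by $\lambda_i$, whatever the content of register $i-1$.

Fix $t\le4T$. On $\mathcal E_{i,t}$, the window $W_i$ contains either time zero or an earlier good marker of level $i+1$. So if neither gate is running at time $t$, then $\|y_i\|\ge1-\epsilon_i$. Counter $i$ is nonzero with probability at most $(2m_i+1)/n_i$. Together with (15), this gives $\mathbb E(1-\|y_i\|)^2=O(n_i^{-1/40})$, and therefore
$$\mathbb E\|\hat y_i-\hat e\|^2\le4+O(h\,n_i^{-1/40}).$$

Both $q_i$ and $w_i$ vanish when counter $i$ is zero, and $q_i=O(\sqrt h\,m_i^2)$ always. Hence
$$\mathbb Eq_i^2+\mathbb E\|w_i\|^2=O(h\,m_i^5/n_i)=O(h\,n_i^{-1/6}).$$
Register 0 contributes at most $4+h$. Summing over the levels,
$$\mathbb E\|\theta^{[t]}-\theta^{[0]}\|^2\le Ch\qquad(t\le4T). \tag{16}$$

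**Step 3: Influence survives.** Fix $s<T$. Compare two runs in which $z_s$ is a level-1 marker with opposite signs and all other data agree. With probability at least $1/2$, all the events $\mathcal E_{i,s}$ hold. Assume that they do.

Put $\tau_1=s$, and let $\tau_{i+1}$ be the time of the first level-$(i+1)$ marker after $\tau_i$. By induction, $\tau_i\le s+U_{i-1}$. We show that, just after step $\tau_i$, the runs differ only in register $i-1$. Denote $\|y_{i-1}-y'_{i-1}\|$ at that time by $d_{i-1}$. The claim holds for $i=1$, with $d_0=2$.

The marker at $\tau_i$ is good, so its gate completes. The gate leaves register $i-1$ and $w_i$ equal in the two runs. By (11) and (12), it creates a difference of at least
$$\lambda_i\,\|y_i\|\,(1+1/h)^{-1/2}\,d_{i-1}$$
in $y_i$. Here $\|y_i\|$ is the norm when the gate starts. As in Step 2, it is a product of at most one factor $\lambda_{i+1}$ and at most one factor $\lambda_i$ for each earlier level-$i$ marker in $W_i$.

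Gate $i+1$ does not run between $\tau_i$ and $\tau_{i+1}$. Each further run of gate $i$ in that period completes, and it has the same first input in both runs. By (12), it multiplies the difference by $\lambda_i$ and leaves it in register $i$. There are at most $K_i+1$ factors in total, so the claim holds for $i+1$, with
$$d_i\ge(1-\epsilon_i)(1+1/h)^{-1/2}d_{i-1}.$$

For $i=h$, the same argument applies with $d_h$ measured at the first time $t^*\ge T$ when the gate started at $\tau_h$, and all level-$h$ gates started before $T$, have ended. All their markers lie in $W_h$, since $U_h>4T$. Hence
$$d_h\ge2\cdot\tfrac9{10}\cdot\exp(-1/2)>1.$$
The steps are non-expansive, so the two runs differ by more than 1 at time $T$ as well.

The original and resampled $z_s$ are level-1 markers of opposite signs with probability $1/(2n_1^2)$. By (1),
$$\mathbb E\|\mu_{-s}^{[T]}\|^2\ge I_s(T)\ge\frac1{8n_1^2}. \tag{17}$$

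**Step 4: Finite dimension and scaling.** Only finitely many states are reachable within $4T$ steps. Restrict each $F_z$ to their linear span and apply (F2) there. The relevant proximal minimizers lie in this span, so the first $4T$ steps of every run are unchanged.

Finally, replacing $\ell(z;\theta)$ by $a^2\ell(z;\theta/a)$ and $\theta^{[0]}$ by $a\theta^{[0]}$ preserves convexity and 1-smoothness, and multiplies all runs by $a$. Take $a^2=R^2/(Ch)$, with $C$ from (16). Then (4) holds, and (17) gives $\mathbb E\|\mu_{-s}^{[T]}\|^2\ge cR^2/\log\log T$ for every $s<T$. $\square$
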